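\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\def\mE{{\mathbb E}}
\def\mR{{\mathbb R}}
\def\cE{{\mathcal E}}
\def\cA{{\mathcal A}}
\def\cF{{\mathcal F}}
\def\cP{{\mathcal P}}
\def\cQ{{\mathcal Q}}
\def\cX{{\mathcal X}}
\def\one{{\mathbf 1}}
\def\dif{{\mathord{{\rm d}}}}
\allowdisplaybreaks

\title[G-Utility and Dynamic Consistency]{A Characterization of Lower and Upper G-Utility by Dynamic Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In G-utility maximization, an investor ranks terminal wealths by the lower G-expectation of a utility function. We derive this criterion, and its optimistic counterpart, from dynamic consistency. Consider a monotone certainty equivalent on bounded payoffs which is uniformly $L^1$-continuous on each compact range of outcomes. Suppose that the value of a bet depends only on its stakes and on the lower and upper probabilities of winning. If it can be updated consistently at every date by some locally monotone rule, then it is given by a lower or an upper expected utility, and the rule is unique. This holds for every weakly compact, recursive family of nondegenerate It\^o laws with bounded coefficients whose conditional expectations move continuously. Peng's volatility uncertainty and Chen and Epstein's $\kappa$-ignorance are included. For a nondegenerate G-Brownian motion with uncertain volatility and a criterion depending only on the G-distribution, one updating date suffices. These results are multiple-prior counterparts of the Kupper--Schachermayer theorem. With a preference for diversification, only lower expected utility with a concave utility function remains.

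\medskip\noindent{\bf Keywords:} G-Expectation, G-Utility, Dynamic Consistency, Law Invariance, Choquet Capacity.

\noindent{\bf JEL Classification} D81 G11
\end{abstract}

\maketitle

\section{Introduction}

Since Knight \cite{Kni}, economists have separated situations with known probabilities from situations without them. An investor who has only a set of probability models can assign to each event a lower and an upper probability, but this does not tell her how to rank payoffs. One answer is to integrate utility against a capacity, as in Schmeidler \cite{Sch}. Another is the worst expected utility of Gilboa and Schmeidler \cite{GS}. A third, called $\alpha$-maxmin utility, averages the worst and the best expected utility; see Olszewski \cite{Ols}. In a static problem, each of these has an axiomatic basis.

In continuous time the second answer has prevailed. Chen and Epstein \cite{CE} developed it for an uncertain drift, and Epstein and Ji \cite{EJ} did so for an uncertain volatility, using the G-expectation of Peng \cite{Pe}. Chen, Song, Wang and Yuan \cite{CSWY} review the capacity route and the maxmin route, and identify the lack of an accepted updating rule as the obstacle to dynamic applications. They note that several objectives are conceivable, and choose to maximize a lower expected utility, which they call G-utility. This raises a prior question. If an investor judges payoffs by their distribution in Peng's sense and wants to be dynamically consistent, what other objectives are available?

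For a single probability measure the answer is known. Kupper and Schachermayer \cite{KS} proved, under monotonicity and continuity conditions, that a law invariant and time consistent criterion is the certainty equivalent of an expected utility. Their result is close to the classical characterization of quasi-arithmetic means, for which see \cite{HLP}. Beiglb\"ock, Pesenti and Sylvestre \cite{BPS} recently obtained a two-period version.

For several measures, the results known to us start from a particular class of preferences. Epstein and Schneider \cite{ES} determined when maxmin preferences are consistent in discrete time. Chen, Chen and Davison \cite{CCD} and Delbaen \cite{De} showed, in dominated settings, that consistent Choquet expectations are linear. Beissner, Lin and Riedel \cite{BLR} replaced $\alpha$-maxmin utility, which is inconsistent in general, by a recursive variant. Such results leave open whether some other functional, with some other updating rule, could work.

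Here neither a functional form nor an updating rule is prescribed. We consider monotone, uniformly continuous certainty equivalents on bounded payoffs, in a recursive diffusion model whose conditional expectations move continuously. The model need not be dominated. The only link imposed between preferences and probabilities is that two bets with the same stakes and the same lower and upper probabilities of winning have the same value. Theorem \ref{main} shows that consistent updating then leaves exactly the criteria
\[
U^{-1}\big(\cE[U(\xi)]\big)\qquad\text{and}\qquad U^{-1}\big(\mE[U(\xi)]\big),
\]
where $\cE$ and $\mE$ are the lower and upper expectations. Convexity, cash additivity and strict monotonicity are not assumed. Compared with \cite{KS}, invariance is required only for two-valued payoffs, while the continuity assumption is stronger.

The proof has three steps. First, short price increments serve as almost fair lotteries, and each payoff is exchanged for a probability of winning a bet. This device goes back to Anscombe and Aumann \cite{AA}, but here the lotteries must be built inside the model and no independence axiom is available. Second, consistency forces the criterion to be of $\alpha$-maxmin type for nearly unambiguous bets. A weight $\alpha\notin\{0,1\}$ is possible only if ambiguity never occurs twice along a history, and continuity of the model excludes this. Sarin and Wakker \cite{SW} found a similar restriction to one stage for rank-dependent utility. An algebraic form of the alternative between minimum and maximum, with linear averaging given in advance, appears in \cite{HHOS}. Third, we show that the utility obtained in the first step does not depend on the state.

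Section 2 describes the models and constructs the lotteries. Section 3 formulates the problem and states the main theorem, which is proved in Section 4. Section 5 treats a single updating date for G-Brownian motion and gives the consequences for Choquet utility, $\alpha$-maxmin utility and risk measures. Section 6 concludes.

\section{Preliminaries}

Let $\Omega=C_0([0,T];\mR^d)$, with canonical process $B$ and canonical filtration $(\cF_t)$. Let $\cP$ be a nonempty weakly compact set of probability measures on $\Omega$, and put
\[
\mE[\xi]=\sup_{P\in\cP}E_P[\xi],\qquad \cE[\xi]=-\mE[-\xi],\qquad \|\xi\|=\mE[|\xi|].
\]
Relations between random variables hold quasi-surely, that is, $P$-a.s.\ for all $P\in\cP$. Convergence refers to $\|\cdot\|$ unless stated otherwise.

As in \cite{DHP}, take the $\|\cdot\|$-completion of the bounded continuous functions of the path up to time $t$, and let $\cX_t$ consist of its bounded elements. A continuous function of finitely many elements of $\cX_t$ belongs to $\cX_t$. The set
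\[
\cQ_t=\{p\in\cX_t:0\le p\le1\}
\]
is complete. We omit the index when $t=T$. An \emph{event of date $t$} is a set $A$ with $\one_A\in\cX_t$, and an \emph{event} is an event of date $T$.

The following three conditions are assumed throughout.

\medskip
\noindent{\bf (H1) Recursivity.} There are monotone, subadditive maps $\mE_t:\cX\to\cX_t$ with $\mE_0=\mE$, $\mE_s\mE_t=\mE_s$ for $s\le t$, and
\[
\mE_t[\zeta+\lambda\xi]=\zeta+\lambda\mE_t[\xi],\qquad \xi\in\cX,\quad \zeta,\lambda\in\cX_t,\quad\lambda\ge0.
\]

\noindent{\bf (H2) Continuity.} For every $\xi$ in a dense subset of $\cX$,
\[
\big\|\max_i|\mE_{t_{i+1}}[\xi]-\mE_{t_i}[\xi]|\,\big\|\to0
\]
as the mesh of the partition $0=t_0<\dots<t_n=T$ tends to zero.

\medskip
\noindent{\bf (H3) Noise.} There are constants $\kappa\ge0$ and $0<\underline v\le\overline v$ such that, under each $P\in\cP$, the coordinate $B^1$ is an It\^o process for $(\cF_t)$ with drift in $[-\kappa,\kappa]$ and variance rate in $[\underline v,\overline v]$.

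\begin{example}\label{ex}
Let $\Theta$ be a nonempty compact convex set of pairs consisting of a drift vector and a positive definite covariance matrix. Let $\cP$ contain all It\^o laws with coefficients in $\Theta$. This set is weakly compact \cite{LN}, and the operators
\[
\mE_t[\xi](\omega)=\sup_{P\in\cP}E_P[\xi(\omega\otimes_tB)],
\]
where $\otimes_t$ is concatenation at $t$, have the tower property \cite{NN}. They preserve bounded $L$-Lipschitz functions, so (H1) follows by density. For such $\xi$ and $s<t$, the tower property gives
\[
|\mE_t[\xi]-\mE_s[\xi]|\le L\sup_{s\le r\le t}|B_r-B_s|+L\,\mE\Big[\sup_{r\le t-s}|B_r|\Big].
\]
Together with tightness, this proves (H2). Condition (H3) is clear.

For $\Theta=\{0\}\times[\underline\sigma^2,\overline\sigma^2]$, the functional $\mE$ is the G-expectation and $\cX$ consists of the bounded elements of $L^1_G(\Omega_T)$. For $\Theta=[-\kappa,\kappa]\times\{1\}$ one obtains the $\kappa$-ignorance model of \cite{CE}.
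\end{example}

Put $\cE_t[\xi]=-\mE_t[-\xi]$. By (H1), both $\mE_t$ and $\cE_t$ are contractions for $\|\cdot\|$. By (H2) and density, $t\mapsto\mE_t[\xi]$ and $t\mapsto\cE_t[\xi]$ are continuous for every $\xi\in\cX$. If $E$ is an event of date $t$, multiplication by $\one_E$ and by $\one_{E^c}$ shows that
\begin{equation}\label{loc}
\mE_t[\one_E\xi+\one_{E^c}\xi']=\one_E\mE_t[\xi]+\one_{E^c}\mE_t[\xi'],
\end{equation}
and likewise for $\cE_t$. We write
\[
M(\xi)=(\cE[\xi],\mE[\xi]),\qquad \Delta_t(\xi)=\mE_t[\xi]-\cE_t[\xi]\ge0.
\]
Call $\xi$ \emph{unambiguous} if $\cE[\xi]=\mE[\xi]$, and \emph{ambiguous} otherwise. The unambiguous variables form a linear space. Ambiguous variables exist exactly when $\cP$ is not a singleton, and then by continuity they exist in $\cQ_s$ for some $s<T$.

The first lemma provides almost fair lotteries on every time interval.

\begin{lemma}\label{coin}
Let $0\le s<t\le T$ and $\delta>0$. There is $\gamma\in\cX_t$ with $0<\gamma<1$ such that, for every $p\in\cQ_s$, the set $\{\gamma\le p\}$ is an event of date $t$ and
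\begin{equation}\label{fair}
p-\delta\le\cE_s[\one_{\{\gamma\le p\}}]\le\mE_s[\one_{\{\gamma\le p\}}]\le p+\delta.
\end{equation}
If $p_k\to p$ uniformly in $\cQ_s$, then $\one_{\{\gamma\le p_k\}}\to\one_{\{\gamma\le p\}}$.
\end{lemma}

We call $\gamma$ a \emph{$\delta$-coin on $[s,t]$}.

\begin{proof}
Choose $0<h\le\underline v(t-s)$ with $\kappa\sqrt h/\underline v\le\delta$, and a Lipschitz function $\theta$ supported in $[0,h]$ with $\int\theta^2=1$. With $\Phi$ the standard normal distribution function, set
\[
Y=\int_s^t\theta(\langle B^1\rangle_r-\langle B^1\rangle_s)\,\dif B^1_r,\qquad\gamma=\Phi(Y).
\]
Approximate the integral by Riemann sums, and the quadratic variation by sums of squared increments. By (H3), this gives continuous functions of the path converging to $Y$ in $L^1(P)$, uniformly in $P$. Hence $\gamma\in\cX_t$.

Fix $P\in\cP$. The martingale part of $Y$ has total quadratic variation $1$, so it is standard normal and independent of $\cF_s$. The drift part is bounded by $\kappa\sqrt h/\underline v$. Therefore $|P(\gamma\le p\mid\cF_s)-p|\le\delta$. For $Z=\mE_s[\one_{\{\gamma\le p\}}]-p-\delta$, condition (H1) now gives
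\[
\mE[(Z^+)^2]=\mE\big[Z^+(\one_{\{\gamma\le p\}}-p-\delta)\big]\le0,
\]
provided that the indicator belongs to $\cX_t$. The lower bound in \eqref{fair} is analogous.

To check that the indicator does belong to $\cX_t$, remove the drift of $B^1$ by Girsanov's theorem. Under the resulting equivalent measure, $\gamma$ is uniform and independent of $\cF_s$, so $P(\gamma=p)=0$. Thus $g_k=(1-k|\gamma-p|)^+$ decreases to zero quasi-surely. The maps $P\mapsto E_P[g_k]$ are continuous on $\cP$, and Dini's theorem gives $\|g_k\|\to0$. Since
\[
\big|\one_{\{\gamma\le p\}}-1\wedge k(p-\gamma)^+\big|\le g_k,
\]
the indicator is in $\cX_t$. Finally, $|\one_{\{\gamma\le p'\}}-\one_{\{\gamma\le p\}}|\le2g_k$ if $|p'-p|\le1/(2k)$.
\end{proof}

\begin{lemma}\label{rand}
Let $0<t\le T$ and $\lambda\in\cQ_t$. There are events $E_k$ of date $t$ such that, for all $s<t$ and $\zeta,w\in\cX_t$,
\[
\mE_s[\zeta+w\one_{E_k}]\to\mE_s[\zeta+w\lambda],\qquad
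\cE_s[\zeta+w\one_{E_k}]\to\cE_s[\zeta+w\lambda].
\]
\end{lemma}

\begin{proof}
Let $t_k<t$ increase to $t$, and let $\lambda_k,\zeta_k,w_k$ be the images of $\lambda,\zeta,w$ under $\mE_{t_k}$. They are uniformly bounded and converge to $\lambda,\zeta,w$. Put $E_k=\{\gamma_k\le\lambda_k\}$, where $\gamma_k$ is a $1/k$-coin on $[t_k,t]$. Splitting $w_k$ into its positive and negative parts gives
\[
\mE_{t_k}[\pm w_k(\one_{E_k}-\lambda_k)]\le|w_k|/k.
\]
Once $t_k\ge s$, the variables $\mE_s[\zeta_k+w_k\one_{E_k}]$ and $\mE_s[\zeta_k+w_k\lambda_k]$ therefore differ by $O(1/k)$. This proves the first limit. A change of signs gives the second.
\end{proof}

The next lemma turns approximate equality of lower and upper probabilities into exact equality.

\begin{lemma}\label{match}
There is $r>0$ with the following property. If $0<\varepsilon<1$ and the events $A,A'$ satisfy $|M(\one_A)-M(\one_{A'})|\le\varepsilon r/4$, then there are events $\hat A,\hat A'$ with
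\[
M(\one_{\hat A})=M(\one_{\hat A'}),\qquad
\|\one_{\hat A}-\one_A\|\le2\varepsilon,\qquad\|\one_{\hat A'}-\one_{A'}\|\le2\varepsilon.
\]
\end{lemma}

\begin{proof}
Suppose first that $\cP$ is not a singleton. Choose $s\in(0,T)$ and an ambiguous $\rho\in\cQ_s$. The map $(\theta_1,\theta_2)\mapsto M(\theta_1+\theta_2\rho)$ is linear and injective on $[0,1/2]^2$. Its image contains a closed disc $\Gamma$ with centre $z_0$ and radius $r>0$. For $z\in\Gamma$, let $p_z=\theta_1+\theta_2\rho$ be the variable with $M(p_z)=z$. If $\cP$ is a singleton, use constants $p_z$ and a segment $\Gamma$ of the diagonal instead. All points below then lie on the diagonal.

Let $0<t<s$ and $\delta\le\varepsilon$. Take $\delta$-coins $\gamma'$ on $[0,t]$ and $\gamma$ on $[s,T]$. Put $E=\{\gamma'\le\varepsilon\}$ and
\[
A_z=(E\cap\{\gamma\le p_z\})\cup(A\setminus E),\qquad
h(z)=\frac{M(\one_{A_z})-(1-\varepsilon)M(\one_A)}{\varepsilon}.
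\]
Define $A'_z$ and $h'$ from $A'$ in the same way. The function $h$ is continuous by Lemma \ref{coin}. As $t\downarrow0$, the conditional lower and upper expectations of $\rho,\one_A,\one_{A'}$ converge to the unconditional ones. By \eqref{loc} and \eqref{fair}, we can therefore choose $t,\delta$ so that $|h(z)-z|\le r/4$ and $|h'(z)-z|\le r/4$ on $\Gamma$.

The point
\[
z_1=h'(z_0)+\frac{1-\varepsilon}{\varepsilon}\big(M(\one_{A'})-M(\one_A)\big)
\]
is within $r/2$ of $z_0$. Hence $z\mapsto z_1+z-h(z)$ maps $\Gamma$ into itself, and Brouwer's theorem gives $z$ with $h(z)=z_1$. Take $\hat A=A_z$ and $\hat A'=A'_{z_0}$. They differ from $A$ and $A'$ only on $E$, and $\|\one_E\|\le2\varepsilon$.
\end{proof}

The last lemma says that ambiguity, if present, occurs both before and after some date along the same histories.

\begin{lemma}\label{twice}
If $\cP$ is not a singleton, there are $t\in(0,T)$, $p\in\cQ$ and $0\le\lambda\in\cX_t$ such that $\lambda\Delta_t(p)$ is ambiguous.
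\end{lemma}

\begin{proof}
After an affine change, the dense set in (H2) provides an ambiguous $p\in\cQ$. Fix $0<\varepsilon<\Delta_0(p)/2$ and suppose that the assertion fails. Then every $Z\in\cX_t$ vanishing on $\{\Delta_t(p)\le\varepsilon\}$ is unambiguous. Indeed, $Z=(\lambda^+-\lambda^-)\Delta_t(p)$ with $\lambda=Z/(\Delta_t(p)\vee\varepsilon)$.

For a partition $(t_i)_{i\le n}$, put $u_i=\mE_{t_i}[p]$ and $l_i=\cE_{t_i}[p]$. Let $\theta:\mR\to[0,1]$ be continuous, zero on $(-\infty,\varepsilon]$ and one on $[2\varepsilon,\infty)$. The variables $\chi_i=\prod_{j\le i}\theta(u_j-l_j)$ decrease from $\chi_0=1$ to $\chi_n=0$. Define
\[
\bar u=u_0+\sum_{i<n}\chi_i(u_{i+1}-u_i)=\sum_{i<n}(\chi_i-\chi_{i+1})u_{i+1},
\]
and define $\bar l$ in the same way from $(l_i)$. Backward conditioning gives $\mE[\bar u]=u_0$ and $\cE[\bar l]=l_0$. Moreover $\bar u-\bar l\le2\varepsilon$, because $\chi_i>\chi_{i+1}$ implies $u_{i+1}-l_{i+1}<2\varepsilon$.

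By the first paragraph, the variable
\[
\tilde u=u_0+\sum_{i<n}\chi_{i+1}(u_{i+1}-u_i)
\]
is unambiguous. Also $|\bar u-\tilde u|\le\max_i|u_{i+1}-u_i|$. Consequently
\[
u_0=\mE[\bar u]\le\cE[\bar u]+2\|\bar u-\tilde u\|\le l_0+2\varepsilon+2\big\|\max_i|u_{i+1}-u_i|\,\big\|.
\]
By (H2), this gives $\Delta_0(p)\le2\varepsilon$, a contradiction.
\end{proof}

\section{Problem Formulation of the Investor's Choice of Criterion}

Let $J\subset\mR$ be a nondegenerate interval of wealth levels. Let $\cA_t$ be the set of $\xi\in\cX_t$ taking values in some compact subinterval of $J$. The elements of $\cA=\cA_T$ are called \emph{payoffs}.

\begin{definition}\label{crit}
A \emph{criterion} is a monotone map $C:\cA\to J$ such that $C(z)=z$ for constants $z$ and, for every $[x,y]\subset J$, the map $C$ is uniformly continuous for $\|\cdot\|$ on the $[x,y]$-valued payoffs.

It is \emph{distribution invariant} if $C(\xi)=C(\xi')$ whenever $\mE[\varphi(\xi)]=\mE[\varphi(\xi')]$ for all bounded Lipschitz $\varphi$. It is \emph{bet invariant} if, for all $x<y$ in $J$ and all events $A,A'$,
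\[
M(\one_A)=M(\one_{A'})\quad\Longrightarrow\quad C(x+(y-x)\one_A)=C(x+(y-x)\one_{A'}).
\]
\end{definition}

The first kind of invariance uses Peng's notion of identical distribution. It implies the second, since $M(\one_A)$ determines the distribution of a bet on $A$.

\begin{definition}\label{upd}
An \emph{update} of $C$ at a date $t\in(0,T)$ is a map $C_t:\cA\to\cA_t$ such that

(U1) $C_t(\zeta)=\zeta$ for $\zeta\in\cA_t$;

(U2) if $\lambda\in\cX_t$ and $\xi\le\xi'$ on $\{\lambda>0\}$, then $C_t(\xi)\le C_t(\xi')$ on $\{\lambda>0\}$;

(U3) $C(C_t(\xi))=C(\xi)$ for $\xi\in\cA$.
\end{definition}

Condition (U2) is local monotonicity and (U3) is dynamic consistency. No invariance or continuity in $\xi$ is asked of the update. In particular, the investor's attitudes to risk and to ambiguity may change with the date and with the observed history. For an event $E$ of date $t$, (U2) implies
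\begin{equation}\label{locC}
C_t(\one_E\xi+\one_{E^c}\xi')=\one_EC_t(\xi)+\one_{E^c}C_t(\xi').
\end{equation}

\begin{theorem}\label{main}
Assume {\rm(H1)--(H3)}. For a criterion $C$, the following are equivalent.

{\rm(i)} $C$ is bet invariant and has an update at every $t\in(0,T)$.

{\rm(ii)} $C$ is distribution invariant and has an update at every $t\in(0,T)$.

{\rm(iii)} There are a continuous strictly increasing $U:J\to\mR$ and $N\in\{\cE,\mE\}$ such that
\begin{equation}\label{rep}
C(\xi)=U^{-1}\big(N[U(\xi)]\big),\qquad\xi\in\cA.
\end{equation}

In this case $N$ is unique, $U$ is unique up to an increasing affine transformation, and the only update at $t$ is
\begin{equation}\label{rept}
C_t(\xi)=U^{-1}\big(N_t[U(\xi)]\big).
\end{equation}
\end{theorem}

Every map \eqref{rep} is a distribution invariant criterion, because $U$ and $U^{-1}$ are uniformly continuous on compact intervals. The map \eqref{rept} satisfies (U1) and (U3) by (H1). It satisfies (U2) because $\lambda^+N_t[U(\xi)]=N_t[\lambda^+U(\xi)]$. Thus (iii) implies (ii), which implies (i). It remains to prove that (i) implies (iii), together with the uniqueness statements.

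\section{The Characterization of Consistent Criteria}

Let $C$ be a bet invariant criterion. Fix stakes $x<y$ in $J$, and write $[A]=x+(y-x)\one_A$ for the bet on an event $A$. Then $C([A])=f(M(\one_A))$ for some function $f$. By Lemma \ref{match} and the uniform continuity of $C$, the function $f$ is uniformly continuous on its domain. Extend it continuously to the triangle $\{0\le l\le u\le1\}$, and set
\[
I(p)=f(M(p))\quad(p\in\cQ),\qquad\psi(c)=f(c,c)\quad(0\le c\le1).
\]
The function $\psi$ is continuous, with $\psi(0)=x$ and $\psi(1)=y$. Let $m$ be a continuous nondecreasing modulus of continuity both for $f$, in the maximum norm, and for $C$ on the $[x,y]$-valued payoffs.

\medskip
\noindent{\bf STEP 1: Exchanging payoffs for probabilities}
\medskip

Fix a date $t$ at which $C$ has an update. For $p\in\cQ$ and $\lambda,\rho\in\cQ_t$, write $p^{\lambda,\rho}=\lambda p+(1-\lambda)\rho$. Define
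\[
D(p,p')=\sup_{\lambda,\rho\in\cQ_t}\big(I(p^{\lambda,\rho})-I((p')^{\lambda,\rho})\big)\ge0.
\]
The function $D$ satisfies the triangle inequality. Conditioning at $t$ shows that
\begin{equation}\label{Dcont}
D(p,p')\le m\big(\|\cE_t[p]-\cE_t[p']\|\vee\|\mE_t[p]-\mE_t[p']\|\big).
\end{equation}

\begin{lemma}\label{sep}
There is a constant $K$ such that $\|(\eta-\eta')^+\|^2\le KD(\eta,\eta')$ for all $\eta,\eta'\in\cQ_t$.
\end{lemma}

\begin{proof}
Choose $s\in(0,1/5)$ so that $\psi(c)-\psi(s)\ge(y-x)/2$ for $c\in[1-4s,1]$. Put
\[
Z=((\eta-\eta')^+)^2,\qquad\lambda=s(\eta-\eta')^+,\qquad h=s(\cE[Z]+\mE[Z])\le2s.
\]
We may assume $h>0$. For $c\in[s,1-s]$, both $(c-\lambda\eta')/(1-\lambda)$ and $(c-\lambda\eta)/(1-\lambda)$ belong to $\cQ_t$. Using them as $\rho$ gives
\[
I(c+sZ)\le\psi(c)+D(\eta,\eta'),\qquad\psi(c)\le I(c-sZ)+D(\eta,\eta').
\]
Now $M(c+sZ)=M(c+h-sZ)$. Hence
\[
\psi(c+h)\le\psi(c)+2D(\eta,\eta'),\qquad s\le c\le c+h\le1-s.
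\]
Starting from $c=s$, at most $1/h$ such steps lead into $[1-4s,1-s]$. Thus $(y-x)/2\le2D(\eta,\eta')/h$. Since $s\|(\eta-\eta')^+\|^2\le s\mE[Z]\le h$, the claim follows.
\end{proof}

\begin{lemma}\label{sub}
For all events $A,A'$,
\[
D(\one_A,\one_{A'})\le m\big(\|(C_t([A])-C_t([A']))^+\|\big).
\]
\end{lemma}

\begin{proof}
Denote the right side by $e$. Let $E$ be an event of date $t$ and $F$ any event. By \eqref{locC}, the bet on $(E\cap A)\cup(F\setminus E)$ is updated to $\one_EC_t([A])+\one_{E^c}C_t([F])$. By (U3) and the monotonicity and continuity of $C$,
\[
I(\one_E\one_A+\one_{E^c}\one_F)\le I(\one_E\one_{A'}+\one_{E^c}\one_F)+e.
\]
Given $\rho\in\cQ_t$, Lemma \ref{rand} at date $T$ provides events $F_k$ such that $\cE_t[\one_{F_k}]$ and $\mE_t[\one_{F_k}]$ tend to $\rho$. By \eqref{loc}, we may therefore replace $\one_F$ by $\rho$. The left side becomes
\[
f\Big(\cE\big[\rho+\one_E(\cE_t[\one_A]-\rho)\big],\ \mE\big[\rho+\one_E(\mE_t[\one_A]-\rho)\big]\Big),
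\]
and similarly on the right. Lemma \ref{rand} at date $t$ now allows us to replace $\one_E$ by any $\lambda\in\cQ_t$.
\end{proof}

For $n\ge2$, let $\gamma_n$ be a $1/n$-coin on $[t,T]$, and put $\varphi_j=C_t([\{\gamma_n\le j/n\}])$. Then $x=\varphi_0\le\dots\le\varphi_n=y$. The variables
\[
\tilde\varphi_j=\Big(1-\frac1n\Big)\varphi_j+\frac1n\Big(x+\frac jn(y-x)\Big)
\]
have increments at least $(y-x)/n^2$, and differ from $\varphi_j$ by at most $\varepsilon_n=(y-x)/n$. Let $w_n:[x,y]\to[0,1]$ be the random increasing function which is linear between these points and satisfies $w_n(\tilde\varphi_j)=j/n$. For an $[x,y]$-valued $\xi\in\cA_t$, the variable $w_n(\xi)$ is a continuous function of $\xi,\varphi_0,\dots,\varphi_n$, so it belongs to $\cQ_t$.

\begin{proposition}\label{equiv}
{\rm(a)} For every $[x,y]$-valued $\xi\in\cA_t$, the limit $W(\xi)=\lim_nw_n(\xi)$ exists in $\cQ_t$. It is continuous in $\xi$, and $C(\xi)=I(W(\xi))$.

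{\rm(b)} For every $p\in\cQ$ there is $\eta\in\cQ_t$ such that
\begin{equation}\label{exch}
I(p^{\lambda,\rho})=I(\eta^{\lambda,\rho})\qquad\text{for all }\lambda,\rho\in\cQ_t.
\end{equation}
\end{proposition}

\begin{proof}
(a) Put $A_n^\pm(\xi)=\{\gamma_n\le w_n(\xi)\pm1/n\}$. Truncating the thresholds to $[0,1]$ does not change these sets, so they are events. Their conditional lower and upper probabilities at $t$ are within $2/n$ of $w_n(\xi)$.

For each $j$, (U2) gives $C_t([A_n^+(\xi)])\ge\varphi_j$ on $\{w_n(\xi)+1/n>j/n\}$. At each point choose $j=\lceil nw_n(\xi)\rceil$, for which $\tilde\varphi_j\ge\xi$. This and the symmetric argument with $j=\lfloor nw_n(\xi)\rfloor$ give
\begin{equation}\label{sand}
C_t([A_n^-(\xi)])-\varepsilon_n\le\xi\le C_t([A_n^+(\xi)])+\varepsilon_n.
\end{equation}
Apply Lemma \ref{sub} to $A_n^-(\xi)$ and $A_k^+(\xi')$. With \eqref{Dcont} and the triangle inequality, this yields
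\[
D(w_n(\xi),w_k(\xi'))\le m(2/n)+m(\|\xi-\xi'\|+\varepsilon_n+\varepsilon_k)+m(2/k).
\]
By Lemma \ref{sep}, the sequence $w_n(\xi)$ is Cauchy and its limit is continuous in $\xi$. By \eqref{sand} and (U3),
\[
I(\one_{A_n^-(\xi)})-m(\varepsilon_n)\le C(\xi)\le I(\one_{A_n^+(\xi)})+m(\varepsilon_n).
\]
Both bounds tend to $I(W(\xi))$.

(b) We need $D(p,\eta)=D(\eta,p)=0$. If $p=\one_A$, put $\xi=C_t([A])$. By \eqref{sand} and Lemma \ref{sub}, both $D(\one_A,\one_{A_n^+(\xi)})$ and $D(\one_{A_n^-(\xi)},\one_A)$ tend to zero. Hence $\eta=W(\xi)$ works.

For general $p$, Lemma \ref{rand} and \eqref{Dcont} give events $A_k$ such that $D(p,\one_{A_k})$ and $D(\one_{A_k},p)$ tend to zero. The corresponding $\eta_k$ form a Cauchy sequence by Lemma \ref{sep}, and their limit works.
\end{proof}

Choosing $\rho=(\zeta-\lambda\eta)/(1-\lambda)$ in \eqref{exch}, we obtain
\begin{equation}\label{shift}
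I(\zeta+\lambda(p-\eta))=I(\zeta)
\end{equation}
whenever $\zeta,\lambda\in\cX_t$ satisfy $s\le\zeta\le1-s$ and $0\le\lambda\le s$ for some $s\in[0,1/2]$.

\medskip
\noindent{\bf STEP 2: Determining the attitude to ambiguity}

\begin{proposition}\label{att}
Suppose that $C$ has an update at a date $t_0$, and that $\lambda_0\Delta_{t_0}(p_0)$ is ambiguous for some $p_0\in\cQ$ and $0\le\lambda_0\in\cX_{t_0}$. Then there is $N\in\{\cE,\mE\}$ such that
\[
I(p)=I(N_t[p]),\qquad p\in\cQ,
\]
at every date $t$ at which $C$ has an update.
\end{proposition}

\begin{proof}
Let $\eta_0$ correspond to $p_0$ at date $t_0$ in Proposition \ref{equiv}(b), and put $q=p_0-\eta_0$. Then
\[
\mE[q]-\cE[q]=\mE\big[\mE_{t_0}[p_0]-\eta_0\big]+\mE\big[\eta_0-\cE_{t_0}[p_0]\big]\ge\mE[\Delta_{t_0}(p_0)]>0.
\]
There is thus a unique $\alpha\in\mR$ such that $N^\alpha=\alpha\cE+(1-\alpha)\mE$ vanishes at $q$. By \eqref{shift}, $I(c+sq)=\psi(c)$ for $0\le s\le c\wedge(1-c)$. For any $\xi\in\cX$ and $s>0$, we have $M(c+s\xi)=M(c'+s'q)$ with
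\[
c'=c+sN^\alpha[\xi],\qquad s'=s\,\frac{\mE[\xi]-\cE[\xi]}{\mE[q]-\cE[q]}.
\]
Consequently
\begin{equation}\label{aff}
I(c+s\xi)=\psi(c+sN^\alpha[\xi])
\end{equation}
for all sufficiently small $s>0$, uniformly for $c$ in compact subsets of $(0,1)$.

Now let $t$ be any date with an update, and let $p,\eta$ be as in Proposition \ref{equiv}(b). We claim that
\begin{equation}\label{Nid}
N^\alpha[\zeta+\lambda(p-\eta)]=N^\alpha[\zeta],\qquad\zeta,\lambda\in\cX_t,\quad\lambda\ge0.
\end{equation}
Call the two sides $k_1$ and $k_2$. By \eqref{shift} and \eqref{aff}, $\psi(c+sk_1)=\psi(c+sk_2)$ for all small $s>0$, locally uniformly in $c\in(0,1)$. If $k_1\ne k_2$, then $\psi$ is locally constant on $(0,1)$. This contradicts $\psi(0)\ne\psi(1)$, and \eqref{Nid} follows.

Put $a=\eta-\cE_t[p]$ and $b=\mE_t[p]-\eta$, so that $a+b=\Delta_t(p)$. Equation \eqref{Nid} reads
\begin{equation}\label{ab}
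\alpha\cE[\zeta-\lambda a]+(1-\alpha)\mE[\zeta+\lambda b]=N^\alpha[\zeta].
\end{equation}
We show that, if $\alpha\notin\{0,1\}$, then $\lambda\Delta_t(p)$ is unambiguous for every $0\le\lambda\in\cX_t$.

Suppose first that $0<\alpha<1$. Put $a'=\alpha a$ and $b'=(1-\alpha)b$. Both are at most $1$, and $\zeta=0$ in \eqref{ab} gives $\mE[\lambda a']=\mE[\lambda b']$. For $k\in(0,1)$, take $\lambda=(b'-(a')^+-k)^+$. On $\{\lambda>0\}$ we have $b'\ge k$ and $a'\le(1-k)b'$. Thus
\[
k\mE[\lambda]\le\mE[\lambda b']=\mE[\lambda a']\le(1-k)\mE[\lambda b'],
\]
which forces $\lambda=0$. Therefore $b'\le(a')^+$, and by symmetry $a'\le(b')^+$. Since $a+b\ge0$, neither $a'$ nor $b'$ can be negative, so $a'=b'$. This means that $a=(1-\alpha)\Delta_t(p)$. For arbitrary $\lambda\ge0$, the choice $\zeta=\lambda a$ in \eqref{ab} now gives
\[
\mE[\lambda\Delta_t(p)]=N^\alpha[\lambda\Delta_t(p)].
\]
Hence $\lambda\Delta_t(p)$ is unambiguous.

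Suppose next that $\alpha\notin[0,1]$. By \eqref{ab}, the function
\[
s\mapsto-\alpha\mE[s\lambda a-\zeta]+(1-\alpha)\mE[s\lambda b+\zeta],\qquad s\ge0,
\]
is constant. Both expectations are convex in $s$, and their coefficients have the same sign. So both are affine. Taking $\zeta=\lambda a$ and comparing $s=0,1,2$ gives $\mE[-\lambda a]+\mE[\lambda a]=0$. Taking $\zeta=-\lambda b$ gives the same for $\lambda b$. Hence $\lambda a+\lambda b$ is unambiguous.

The hypothesis at $t_0$ therefore forces $\alpha\in\{0,1\}$. Put $N=N^\alpha$ and $w=N_t[p]-\eta$. Then \eqref{Nid} becomes $N[\zeta+\lambda w]=N[\zeta]$. Take $\lambda=w^\pm$, first with $\zeta=0$ and then with $\zeta=-\lambda w$. We get $N[(w^\pm)^2]=N[-(w^\pm)^2]=0$, so $\mE[(w^\pm)^2]=0$. Thus $\eta=N_t[p]$, and \eqref{exch} with $\lambda=1$ finishes the proof.
\end{proof}

Assume now condition (i) of Theorem \ref{main}. If $\cP$ is not a singleton, Lemma \ref{twice} allows us to apply Proposition \ref{att}. Letting $t\downarrow0$ gives
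\begin{equation}\label{bets}
I(p)=\psi(N[p]),\qquad p\in\cQ.
\end{equation}
If $\cP$ is a singleton, \eqref{bets} holds by definition. At this point, both $\psi$ and $N\in\{\cE,\mE\}$ may depend on the stakes.

\medskip
\noindent{\bf STEP 3: Identifying the utility function}

\begin{proposition}\label{util}
Suppose that \eqref{bets} holds for every pair of stakes, and that $C$ has an update at $t$. For the stakes $x<y$, the function $\psi$ is then an increasing homeomorphism of $[0,1]$ onto $[x,y]$. With $U=\psi^{-1}$, formula \eqref{rep} holds for all $[x,y]$-valued $\xi\in\cA_t$.
\end{proposition}

\begin{proof}
Proposition \ref{equiv}(a) gives $C(\xi)=\psi(N[W(\xi)])$. The function $U(z)=N[W(z)]$ is continuous on $[x,y]$, with $U(x)=0$, $U(y)=1$ and $\psi(U(z))=z$. This proves the first assertion, for every pair of stakes. It remains to show that $W(\xi)=U(\xi)$.

Fix $z\in(x,y)$, and let $E$ be an event of date $t$. If $N=\mE$, put $V=W(z)$ and consider $\xi=z\one_E+x\one_{E^c}$. Then $W(\xi)=V\one_E$, so $\mE[V\one_E]=U(C(\xi))$. If $N=\cE$, put $V=1-W(z)$ and consider $\xi=z\one_E+y\one_{E^c}$. Then $W(\xi)=1-V\one_E$, so $\mE[V\one_E]=1-U(C(\xi))$.

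In both cases $\xi$ is a bet, with stakes $x,z$ or $z,y$. Formula \eqref{bets} for those stakes shows that $\mE[V\one_E]=h(N'[\one_E])$, where $h$ is continuous, $N'\in\{\cE,\mE\}$, and neither depends on $E$. By Lemma \ref{rand},
\[
\mE[\lambda V]=h(N'[\lambda]),\qquad\lambda\in\cQ_t.
\]
Constant $\lambda$ give $h(s)=ks$ with $k=\mE[V]$. This number is $U(z)$ in the first case and $1-U(z)$ in the second, so it is positive. If $N'=\cE$, subadditivity gives
\[
k\le\mE[\lambda V]+\mE[(1-\lambda)V]=k(\cE[\lambda]+1-\mE[\lambda]),
\]
so that $\cE[\lambda]=\mE[\lambda]$. In every case, therefore,
\[
\mE[\lambda V]=k\mE[\lambda],\qquad\lambda\in\cQ_t.
\]
Let $0<\varepsilon<k$. For $\lambda=(V-k-\varepsilon)^+$ the left side is at least $(k+\varepsilon)\mE[\lambda]$. For $\lambda=(k-\varepsilon-V)^+$ it is at most $(k-\varepsilon)\mE[\lambda]$. Both variables must vanish. Hence $V=k$, that is, $W(z)=U(z)$.

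Finally, put $z_i=\psi(i/j)$ for $0\le i\le j$. Since $w_n$ is increasing,
\[
|w_n(\xi)-U(\xi)|\le\frac1j+\sum_{i=0}^j|w_n(z_i)-U(z_i)|.
\]
Letting $n\to\infty$ and then $j\to\infty$ gives $W(\xi)=U(\xi)$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{main}]
Neither $U=\psi^{-1}$ nor $N$ depends on $t$. For an $[x,y]$-valued $\xi\in\cA$, apply Proposition \ref{util} to $\mE_t[\xi]$ and let $t\uparrow T$. Continuity gives \eqref{rep} for $\xi$.

Let $C_t$ be any update, $E$ an event of date $t$, and $\rho\in\cQ_t$. Apply (U1), \eqref{locC} and (U3) to $\one_E\xi+\one_{E^c}U^{-1}(\rho)$. This gives
\[
N\big[\rho+\one_E(N_t[U(\xi)]-\rho)\big]=N\big[\rho+\one_E(U(C_t(\xi))-\rho)\big].
\]
By Lemma \ref{rand}, $\one_E$ may be replaced by any $\lambda\in\cQ_t$. Thus $D$ vanishes in both directions between $N_t[U(\xi)]$ and $U(C_t(\xi))$. Lemma \ref{sep} proves \eqref{rept}.

Suppose that $(U,N)$ and $(U',N')$ both represent $C$ on $[x,y]$, with both utilities normalized to $0$ at $x$ and $1$ at $y$. Evaluating bets and using Lemma \ref{rand}, we get $U^{-1}(N[p])=(U')^{-1}(N'[p])$ for all $p\in\cQ$. Constant $p$ give $U=U'$, and then $N=N'$. This proves uniqueness. It also shows that the representations on an increasing sequence of compact intervals exhausting $J$ agree after affine normalization. They therefore define one pair $(U,N)$ on $J$.
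\end{proof}

\section{Applications to G-Utility}

For G-Brownian motion, an investor who reconsiders her position only once already has no further choice.

\begin{theorem}\label{one}
Let $\mE$ be the one-dimensional G-expectation with $0<\underline\sigma<\overline\sigma$. If a distribution invariant criterion has an update at one date $t\in(0,T)$, then it has the form \eqref{rep}, and the update is \eqref{rept}.
\end{theorem}

\begin{proof}
The variable
\[
R=\frac{\langle B\rangle_T-\langle B\rangle_t-\underline\sigma^2(T-t)}{(\overline\sigma^2-\underline\sigma^2)(T-t)}
\]
belongs to $\cQ$, with $\cE_t[R]=0$ and $\mE_t[R]=1$. Since $\langle B\rangle_t$ is ambiguous, Proposition \ref{att} applies with $p_0=R$ and $\lambda_0=\langle B\rangle_t$, for any stakes.

Given $p\in\cQ$ with $M(p)=(l,u)$, put $p'=l+(u-l)R$. Then $M(p')=M(p)$, and $N_t[p']$ is the constant $N[p]$. Hence $I(p)=I(p')=\psi(N[p])$, which is \eqref{bets}. Proposition \ref{util} gives \eqref{rep} for $[x,y]$-valued payoffs in $\cA_t$.

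The scaling $(S\omega)_s=\sqrt{T/t}\,\omega_{st/T}$ preserves the G-expectation. Thus every $\xi\in\cA$ has the same distribution as $\xi\circ S\in\cA_t$, and \eqref{rep} extends to all $[x,y]$-valued payoffs. The last two paragraphs of the proof of Theorem \ref{main} complete the argument.
\end{proof}

We next return to the competing criteria of the introduction. Let $V:J\to\mR$ be continuous and strictly increasing. The $\alpha$-maxmin criterion is
\begin{equation}\label{alpha}
V^{-1}\big(\alpha\cE[V(\xi)]+(1-\alpha)\mE[V(\xi)]\big),\qquad0<\alpha<1.
\end{equation}
Let $g:[0,1]^2\to[0,1]$ be continuous and nondecreasing in each variable, with $g(0,0)=0$ and $g(1,1)=1$. The associated Choquet criterion is
\begin{equation}\label{choq}
V^{-1}\Big(\int V(\xi)\,\dif\nu\Big),\qquad\nu(A)=g\Big(\inf_{P\in\cP}P(A),\ \sup_{P\in\cP}P(A)\Big).
\end{equation}
This covers the lower and upper capacities and all their continuous distortions.

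\begin{corollary}\label{no}
Assume {\rm(H1)--(H3)}, and suppose that $\cP$ is not a singleton. For each of the criteria \eqref{alpha} and \eqref{choq}, there is a date at which no update exists. In the setting of Theorem \ref{one}, no update exists at any date in $(0,T)$.
\end{corollary}

\begin{proof}
Both maps are bet invariant criteria. For the uniform continuity of \eqref{choq}, note that if $\|\xi-\xi'\|$ is small, then $|V(\xi)-V(\xi')|\le\varepsilon$ outside a set of upper probability at most $\varepsilon$, and use the monotonicity and uniform continuity of $g$. In the setting of Theorem \ref{one} both are distribution invariant. Indeed, the set of laws of $\xi$ under $\cP$ is then convex and compact, so it is determined by the numbers $\mE[\varphi(\xi)]$. It therefore suffices to exclude \eqref{rep}.

For \eqref{alpha}, the uniqueness argument at the end of Section 4 would give $N=\alpha\cE+(1-\alpha)\mE$. This is false because $\cE\ne\mE$.

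Suppose that \eqref{choq} has the form \eqref{rep}. Choose $x<z<y$ with $U(z)-U(x)=U(y)-U(z)$. For events $A'\subset A$, evaluate the payoff $x+(z-x)\one_A+(y-z)\one_{A'}$ in both ways. It follows that $N[\one_A+\one_{A'}]$ is a continuous function of $M(\one_A)$ and $M(\one_{A'})$.

For $s<T$ and $q\le p$ in $\cQ_s$, take $A=\{\gamma\le p\}$ and $A'=\{\gamma\le q\}$ with a $\delta$-coin on $[s,T]$. Letting $\delta\downarrow0$ shows that $N[p+q]$ is determined by $M(p)$ and $M(q)$. Now choose $s<T$ and $\rho\in\cX_s$ with $|\rho|\le1/4$ and $\mE[\rho]=\mE[-\rho]>0$. Put $p=3/4+\rho$ and $q_\pm=1/4\pm\rho$. Then $M(q_+)=M(q_-)$, whereas
\[
N[p+q_+]=1+2N[\rho]\ne1=N[p+q_-].
\]
This is a contradiction.
\end{proof}

A preference for diversification, that is, quasi-concavity of $C$, selects the lower expectation.

\begin{corollary}\label{div}
Let $C$ satisfy condition {\rm(i)} of Theorem \ref{main}, or the hypotheses of Theorem \ref{one}, and suppose that $C$ is quasi-concave.

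{\rm(a)} Then $C(\xi)=U^{-1}(\cE[U(\xi)])$ with $U$ concave.

{\rm(b)} If $J=\mR$ and $C(\xi+c)=C(\xi)+c$ for constants $c$, then $C=\cE$ or
\[
C(\xi)=-\theta^{-1}\ln\mE[e^{-\theta\xi}]\quad\text{for some }\theta>0.
\]

{\rm(c)} If $J=(0,\infty)$ and $C(c\xi)=cC(\xi)$ for constants $c>0$, then one can take $U(x)=\ln x$, or $U(x)=x^q/q$ with $q\le1$ and $q\ne0$.
\end{corollary}

\begin{proof}
(a) By Lemma \ref{coin}, there are events $A_k$ whose lower and upper probabilities tend to $1/2$. The bets on $A_k$ and on $A_k^c$ with stakes $x<y$ have average $(x+y)/2$. Quasi-concavity gives $U((x+y)/2)\ge(U(x)+U(y))/2$ in the limit. Hence $U$ is concave.

Suppose that $N=\mE\ne\cE$. Take an interior point $z$ of $J$ at which $U$ is differentiable, and $\rho\in\cX$ with $\mE[\rho]=\mE[-\rho]>0$. Since $U'(z)>0$, we have $\mE[U(z\pm s\rho)]>U(z)$ for small $s>0$. Both payoffs $z\pm s\rho$ are then strictly preferred to their average, a contradiction.

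(b), (c) By Lemma \ref{coin}, the means $U^{-1}((1-p)U(x)+pU(y))$, $p\in[0,1]$, inherit translation invariance or homogeneity from $C$. Homogeneous quasi-arithmetic means are generated by a power or the logarithm, up to an affine transformation \cite[Sections 3.2--3.3]{HLP}. Equivalently, translation invariant ones are generated by an exponential or the identity. Concavity gives the stated ranges.
\end{proof}

Part (a) is the form of objective adopted in \cite{CSWY}, restricted to bounded payoffs. In part (b), $-C$ is the worst-case expected loss or the worst-case entropic risk measure. This is the counterpart of the characterization of entropic risk in \cite{KS}.

\begin{remark}
Condition (H2) cannot be dropped. Let $\cP$ consist of the mixtures of two Wiener laws $P_1,P_2$ with different variances, so that the volatility is unknown but constant. The path identifies the variance at every $t>0$. Thus (H1) holds with the ordinary conditional expectation for $t>0$, and (H3) is clear. The criterion $(\cE+\mE)/2$ is distribution invariant. It equals the expectation under $(P_1+P_2)/2$, so it has an update at every date, yet it is not of the form \eqref{rep}. Here all ambiguity is resolved in the first instant, and the conclusion of Lemma \ref{twice} fails.
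\end{remark}

\section{Conclusion}

In a model satisfying (H1)--(H3), a monotone and uniformly continuous criterion which values bets by their lower and upper probabilities can be updated consistently at all dates only if it is a lower or an upper expected utility. The updating rule is then determined. An investor who starts from the G-capacity and insists on consistency is thus led to the G-expectation rather than to a Choquet integral. If she also prefers diversification, she is led to lower G-utility with a concave utility function.

The results concern bounded terminal payoffs, and the continuity assumption excludes quantiles and the worst possible outcome. A classification without that assumption, and a version with intermediate consumption, are not obtained here.

\end{document}
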